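# When Noisy Energy Queries Can Pass for Independent Boltzmann Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that samples a Boltzmann distribution while learning its energy would like its queries to be independent draws from the target. Existing regret bounds allow the KL divergence between the joint law of the queries and that of independent draws to grow without limit. We study how far this can be improved on $[0,1]^d$, at a fixed inverse temperature $\eta$, with Gaussian evaluation noise of known variance $\sigma^2$.

If $\eta\sigma<1$, we construct a policy whose entire infinite query sequence has bounded divergence on each ball of the Matérn-$\nu$ reproducing kernel Hilbert space. The divergence incurred after $n$ queries is $\widetilde O(n^{-2\nu/d})$. This is minimax optimal up to logarithms, even among policies with exact evaluations. If $\eta\sigma>1$, every policy has infinite divergence for some energy in the ball. For the RBF kernel, bounded divergence is possible exactly when $\eta\sigma\le1$.

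Under a Matérn Gaussian process prior with $\eta\sigma\ne1$, the query law can be made absolutely continuous with respect to independent sampling exactly when $\eta\sigma<1$ and $\nu>d/2$. Otherwise the two laws are almost surely singular for every policy.

## 1 Introduction

Suppose that we want samples from

$$p_f(dx)\propto e^{\eta f(x)}\,dx,$$

where the reward $f$, the negative of an energy, is available only through expensive noisy evaluations. The paper *Gaussian Processes for Query-Efficient Boltzmann Sampling* (Anonymous, 2027) considers using the evaluation points themselves as the samples. It bounds the sampling regret of three Gaussian process (GP) policies. This regret sums the divergences between the target and the distribution from which each query is drawn.

A user of these samples sees their locations and cares about their joint law. Sampling regret controls that law. For the optimistic policy GP-UCS, the guarantee of Anonymous (2027) gives

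$$D_{\rm KL}\big(\mathrm{Law}(X_1,\dots,X_T)\,\big\|\,p_f^{\otimes T}\big)\le\eta\,\mathbb E[\mathrm{SRegret}(T)]=\widetilde O(\eta^2b_T^2\gamma_T),\tag{1}$$

where $b_T$ is a confidence radius and $\gamma_T$ is the maximum information gain. The right-hand side diverges. A better regret analysis cannot repair this for Matérn kernels, where worst-case sampling regret grows polynomially at every positive noise level.

We show that the left-hand side can nevertheless stay bounded. Independent samples have fluctuations of their own, and a policy can let its estimation error supply part of them. When the noise level $\sigma$ is below the temperature $1/\eta$, this can be done so accurately that only the approximation error of the surrogate remains.

**Contributions.** All results concern $[0,1]^d$, fixed $\eta$, and Gaussian noise of known variance.

- For $\eta\sigma<1$ and rewards of smoothness $s$, the minimax divergence incurred between queries $n$ and $2n$ is $n^{1-2s/d}$ up to logarithms. The same rate holds with exact evaluations.
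- The main tool converts a Gaussian estimate into a Poisson process, with error exponentially small in the intensity, when the estimate carries a fixed surplus of Fisher information. A variant of the policy achieves bounded divergence at $\eta\sigma=1$ when $s>7d/2$.
- For any continuous GP prior of infinite rank, we identify two conditions that each force singularity under every policy. One is $\eta\sigma>1$. The other is $\sum_i i\lambda_i=\infty$, where the $\lambda_i$ are the covariance eigenvalues.

## 2 Related Work

The closest work bounds sampling regret or, equivalently, KL-regularized regret (Zhao et al., 2025; Ji et al., 2026; Pedramfar & Ravanbakhsh, 2026a,b; Anonymous, 2027). These criteria condition on past rewards. Pedramfar & Ravanbakhsh (2026a) also study the empirical distribution of the queries, which does not measure their independence. The guarantees in this literature reach the joint law through (1).

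Noisy evaluations can be used for exact sampling when the evaluation points are not themselves required to be independent samples. Examples include the penalty method (Ceperley & Dewing, 1999) and Bernoulli races (Dughmi et al., 2017). Holzmüller & Bach (2025) give rates for producing one sample from exact evaluations.

Converting regression data into samples is the subject of asymptotic equivalence (Brown & Low, 1996; Nussbaum, 1996; Reiß, 2008). The smoothness boundary $d/2$ is familiar from that theory (see also Brown & Zhang, 1998). Sample amplification asks a related question about enlarging a dataset (Axelrod et al., 2020). Here each converted sample becomes the next regression design, the samples must grow, and the errors must be summable.

Our conversion uses two known ideas. Imaginary Gaussian noise removes the bias of an analytic function of a Gaussian estimate (Stefanski, 1989). Reductions between statistical models can be built by clipping a signed kernel (Lou et al., 2024; 2025). Our contribution at this step is a saddle-point proof that the signed kernel for Poisson processes is positive outside an exponentially rare set. The singularity proofs use the mixing property of the central limit theorem (Rényi, 1958) and a martingale argument going back to Kakutani (1948).

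## 3 Method

**Setup and objective.** A policy chooses $X_t\in[0,1]^d$ from its history and private randomness. It observes $Y_t=f(X_t)+\varepsilon_t$, with independent $\varepsilon_t\sim\mathcal N(0,\sigma^2)$. Put $\rho=\eta\sigma$. If $\pi_t$ is the distribution from which the policy draws $X_t$, its sampling regret is

$$\mathrm{SRegret}(T)=\eta^{-1}\sum_{t\le T}D_{\rm KL}(\pi_t\|p_f).$$

For fixed $f$, let $Q_f$ be the law of the infinite query sequence and let $P_f=p_f^{\otimes\infty}$. Let $q_{f,t}$ be the conditional law of $X_t$ given the earlier *locations*. Define

$$D_f(n,T)=\sum_{t=n+1}^{T}\mathbb E\,D_{\rm KL}(q_{f,t}\|p_f).\tag{2}$$

By the chain rule, $D_f(0,T)$ is the left-hand side of (1), and $D_f(0,\infty)=D_{\rm KL}(Q_f\|P_f)$. The inequality in (1) follows from convexity of KL.

**Smoothness classes.** For $s>d/2$, let $\mathcal F_s(B)$ be the ball of radius $B$ in the Sobolev space $H^s([0,1]^d)$. For $0<s\le d/2$, let it be the ball in the Hölder space $C^s$. The reproducing kernel Hilbert space (RKHS) of the Matérn-$\nu$ kernel is $H^{\nu+d/2}$, with an equivalent norm. The RBF RKHS embeds continuously in every $H^s$ (Wendland, 2004).

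### 3.1 A corrected Gibbs policy

The points of a Poisson process with intensity $Ne^{\eta f}$, listed in random order, are independent draws from $p_f$. The policy imitates a sequence of such processes, one small cell at a time. It never needs the normalizing constant.

Let $\psi:[0,1]^d\to\mathbb R^r$ list an $L^2$-orthonormal basis of the polynomials of degree at most $\lfloor s\rfloor$, with $\psi_1=1$. Fix $L\ge4$. For $z\in\mathbb R^r$, let $\Pi_z$ be the law of the Poisson process with intensity $Le^{z\cdot\psi}$. For a finite point set $\omega$ and a covariance matrix $V$, put

$$M(z)=L\int e^{z\cdot\psi(x)}dx,\qquad \Psi(\omega)=\sum_{x\in\omega}\psi(x),$$

$$w_{z,V}(\omega)=\mathbb E_{\xi\sim\mathcal N(0,V)}\exp\big(\mathrm i\,\xi\cdot\Psi(\omega)-M(z+\mathrm i\xi)+M(z)\big).\tag{3}$$

The integrand is bounded, and $w_{z,V}$ is real by the symmetry of $\xi$. The weight narrows the fluctuations of $\Psi$, leaving room for an error of covariance $V$ in $z$.

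**Definition 1 (Corrected kernel).** Given $(z,V)$, first reset $z$ to $0$ if $\|z\cdot\psi\|_\infty>\frac14\log L$. Let

$$\mathcal E=\{1\le|\omega|\le L^2\},\qquad \bar w=\mathbf 1_{\mathcal E}\min\{(w_{z,V})_+,L^r\}.$$

If $\int\bar w\,d\Pi_z\ge1/2$, let $K(\cdot\mid z,V)$ be the normalization of $\bar w\,\Pi_z$. Otherwise let it be $\Pi_z$ conditioned on $\mathcal E$.

After the reset, $\Pi_z(\mathcal E^c)\le e^{-L^{3/4}}+L^{-3/4}<1/2$. In both cases, therefore,

$$K(\cdot\mid z,V)\le2L^r\,\mathbf 1_{\mathcal E}\,\Pi_z.\tag{4}$$

**Definition 2 (The policy).** Assume $\sigma>0$, adding artificial noise if necessary. Use the following schedule, with any fixed $\beta\in(7d/(2s),1)$ in the second row.

| Case | $N_j$ | $m_j$ | $\kappa_j$ |
|---|---|---|---|
| $\rho<1$ | $8\rho^{-j}$ | $\lfloor(N_j/\log^2N_j)^{1/d}\rfloor$ | $0$ |
| $\rho=1$, $s>7d/2$ | $8j^6$ | $\lfloor j^{\beta/d}\rfloor$ | $\min\{1/2,6/j\}$ |

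To form batch $j\ge1$, split the domain into $m_j^d$ equal cubes and set $L_j=N_j/m_j^d$. Rescale each cell to the unit cube and do the following.

1. Let $G$ and $G'$ be the matrices $\sum\psi(x)\psi(x)^\top$ over the cell's points from batches $j-1$ and $j-2$, respectively. Let $\hat\theta$ and $\hat\theta'$ be the corresponding least-squares coefficients for the responses $\eta Y$.
2. Set $Z=(1-\kappa_j)\hat\theta+\kappa_j\hat\theta'$ and $V=(1-\kappa_j)^2\rho^2G^{-1}$. If $G$ or $G'$ is singular, set $Z=0$ and $V=0$.
3. Draw the cell's new points from $K(\cdot\mid Z,V)$, with $L=L_j$, independently across cells.

Query all the new points in uniformly random order.

**Theorem 1 (Upper bounds).** *The policy does not depend on $B$ or on a horizon. For every $B$, the following hold uniformly over $f\in\mathcal F_s(B)$.*

1. *If $\rho<1$, then $D_f(n,2n)=\widetilde O(n^{1-2s/d})$. If also $s>d/2$, then $D_f(0,\infty)=O(1)$ and $D_f(n,\infty)=\widetilde O(n^{1-2s/d})$.*
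2. *If $\rho=1$ and $s>7d/2$, then $D_f(0,\infty)=O(1)$.*

### 3.2 Lower bounds

**Theorem 2 (Minimax lower bounds).** *Fix $s,B,\eta>0$ and $\sigma\ge0$. There is $c>0$ such that every policy satisfies*

$$\sup_{f\in\mathcal F_s(B)}D_f(n,2n)\ge c\,n^{1-2s/d}\qquad(n\ge1).$$

*If $\sigma>0$, every policy also satisfies $\sup_{f\in\mathcal F_s(B)}\mathbb E[\mathrm{SRegret}(T)]\ge c\,T^{d/(2s+d)}$.*

The first bound includes $\sigma=0$, so noise below the temperature costs at most logarithmic factors. The second is the usual nonparametric lower bound. We include it to show that Theorem 1 cannot be obtained through (1).

**Theorem 3 (Singularity).** *Let $f$ be a centered GP with continuous paths, whose covariance operator on $L^2([0,1]^d)$ has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Suppose that $\rho>1$ or that $\sum_i i\lambda_i=\infty$. Then, for every policy, $Q_f\perp P_f$ for almost every $f$.*

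### 3.3 Consequences for Matérn and RBF kernels

**Corollary 1 (Thresholds).**

1. *On an RKHS ball of the RBF kernel, or of a Matérn kernel with $\nu>3d$, some policy has $\sup_fD_f(0,\infty)<\infty$ if and only if $\rho\le1$.*
2. *For any Matérn kernel and $\rho\neq1$, such a policy exists if and only if $\rho<1$. In that case the minimax value of $D_f(n,\infty)$ is $\widetilde\Theta(n^{-2\nu/d})$.*
3. *Let $f$ have a Matérn-$\nu$ GP prior and let $\rho\ne1$. If $\rho<1$ and $\nu>d/2$, some policy has $Q_f\ll P_f$ almost surely. Otherwise every policy has $Q_f\perp P_f$ almost surely.*

When $Q_f\ll P_f$, every almost-sure property of independent samples, such as the law of the iterated logarithm, holds for the queries. When $Q_f\perp P_f$, an observer who knows $f$ can tell the two sequences apart without error.

## 4 Discussion

**The role of temperature.** A noisy evaluation carries Fisher information $\sigma^{-2}$ about the local value of $f$. An exact sample carries $\eta^2$. When $\eta\sigma<1$, each batch holds enough information to generate a larger one. When $\eta\sigma>1$, independent samples would reveal more about $f$ than the evaluations that produced them.

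**Limitations.** The results hold at fixed $\eta$ and $d$. The constants can be very large, and we report no experiments. The correction requires Gaussian noise of known variance, and we do not analyze the cost of computing (3). At $\rho=1$, we have not determined the optimal rate, or whether bounded divergence is possible for $d/2<s\le7d/2$.

## A Joint Sampling Theory

We first analyze the correction in one cell and then the full policy. The lower bounds follow.

**Common notation.** Positive constants $c,C$ may depend on $d,s,B,\eta,\sigma,\beta$ and may change between occurrences. For measures, $\|\cdot\|$ is the total variation norm. We use two standard facts.

The first is Bernstein's inequality for a Poisson process of total intensity at most $\Lambda$. For a bounded function $u$ and $0<\tau\le1$, the sum of $u$ over the points differs from its mean by more than $\tau\Lambda$ with probability at most $2e^{-c\tau^2\Lambda}$. Here $c$ depends only on $\|u\|_\infty$.

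For the second, split the domain into $m^d$ cubes $A$. Let $\delta_A$ be the uniform distance on $A$ from $f\in\mathcal F_s(B)$ to the polynomials of degree at most $\lfloor s\rfloor$. Then $\|f\|_\infty\le C$ and

$$\sum_A\delta_A^2\le Cm^{d-2s}.\tag{A.1}$$

For Hölder balls, Taylor's theorem gives $\delta_A\le Cm^{-s}$. For Sobolev balls, the Bramble–Hilbert lemma gives $\delta_A\le Cm^{d/2-s}|f|_{H^s(A)}$ (Dupont & Scott, 1980), and the squared seminorms sum to at most $C$.

### A.1 From a Gaussian estimate to a Poisson process

Write $J(z)=\nabla^2M(z)=L\int\psi\psi^\top e^{z\cdot\psi}$ for the Fisher information of $\Pi_z$.

**Lemma 1 (Conversion).** *Fix $B_0$. There are $L_0,c,C$, depending only on $B_0$ and $\psi$, with the following property. Suppose that $L\ge L_0$, $L^{-1/5}\le\epsilon\le1/4$, $|\theta|\le B_0$, $V\succ0$, and*

$$J(\theta)\preceq(1-2\epsilon)V^{-1}.$$

*Then, for $Z\sim\mathcal N(\theta,V)$,*

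$$\|\mathbb E\,K(\cdot\mid Z,V)-\Pi_\theta\|\le Ce^{-c\epsilon^4L}.$$

*Proof.* Since $\psi$ is bounded, we can choose $a=c\epsilon$ so that every real $z$ with $|z-\theta|\le2a$ satisfies

$$cLI\preceq J(z)\preceq(1-\epsilon)V^{-1},\qquad V^{-1}-J(z)\succeq c\epsilon LI.\tag{A.2}$$

No such $z$ is reset when $L_0$ is large.

For $\zeta\in\mathbb C^r$, let $\Pi_\zeta$ be the complex measure with density $\exp(\zeta\cdot\Psi-M(\zeta)+L)$ relative to $\Pi_0$. Its total mass is one, and $w_{z,V}\Pi_z=\mathbb E_\xi\Pi_{z+\mathrm i\xi}$. Hence $\int w_{z,V}\,d\Pi_z=1$. For $z$ as in (A.2), the inequality $1-\cos u\le u^2/2$ gives

$$\left|\frac{d\Pi_{z+\mathrm i\xi}}{d\Pi_z}\right|=\exp\Big(L\int e^{z\cdot\psi}\big(1-\cos(\xi\cdot\psi)\big)\Big)\le\exp\Big(\frac{1-\epsilon}{2}\,\xi^\top V^{-1}\xi\Big).\tag{A.3}$$

In particular, $|w_{z,V}|\le\epsilon^{-r/2}\le L^r$.

*The signed kernel is almost unbiased.* Take $\xi\sim\mathcal N(0,V)$ independent of $Z$, and put $\zeta=Z-\theta+\mathrm i\xi$. Then $\chi=\zeta^*V^{-1}\zeta$ has the $\chi^2_{2r}$ law. Choose $R=c\epsilon^2L$ so that $\chi\le R$ implies $|Z-\theta|\le a$.

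Multiplying $\zeta$ by a complex number of modulus one preserves both its law and $\chi$. The density of $\Pi_{\theta+\zeta}$ is entire in $\zeta$. The mean value property therefore gives

$$\mathbb E\big[\Pi_{\theta+\zeta}\mathbf 1_{\{\chi\le R\}}\big]=\mathbb P(\chi\le R)\,\Pi_\theta.$$

Using (A.3) on the rest of the event $|Z-\theta|\le a$, we obtain

$$\big\|\mathbb E[w_{Z,V}\Pi_Z\mathbf 1_{\{|Z-\theta|\le a\}}]-\Pi_\theta\big\|\le2\,\mathbb E\big[e^{(1-\epsilon)\chi/2}\mathbf 1_{\{\chi>R\}}\big]\le2(2/\epsilon)^re^{-\epsilon R/4}.\tag{A.4}$$

*The weight is positive on typical point sets.* Fix $z$ with $|z-\theta|\le a$. Call $\omega$ typical if

$$|\Psi(\omega)-\nabla M(z)|\le c_1\epsilon^2L,$$

where $c_1$ is a sufficiently small constant. Atypical sets have $\Pi_z$-probability at most $Ce^{-c\epsilon^4L}$. Since $\Psi_1(\omega)=|\omega|$, typical sets belong to $\mathcal E$.

For typical $\omega$, define the entire function

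$$\Phi(v)=(v-z)\cdot\Psi(\omega)-M(v)+M(z)+\tfrac12(v-z)^\top V^{-1}(v-z).$$

Then $w_{z,V}(\omega)$ is a positive multiple of $\int e^{\Phi(z+\mathrm i\xi)}d\xi$.

On the real ball $|v-z|\le a$, the Hessian of $\Phi$ is at least $c\epsilon LI$ by (A.2). Also $|\nabla\Phi(z)|\le c_1\epsilon^2L$. For small $c_1$, it follows that $\Phi>\Phi(z)$ on the boundary of the ball. Thus $\Phi$ has a real critical point $z'$ inside it.

We may move the contour from $z+\mathrm i\mathbb R^r$ to $z'+\mathrm i\mathbb R^r$. Indeed, $|M(v+\mathrm i\xi)|\le M(v)$ for real $v$, so the integrand has Gaussian decay in $\xi$, locally uniformly in $v$. With $W=V^{-1}-J(z')$ and $u=\xi\cdot\psi$,

$$\Phi(z'+\mathrm i\xi)=\Phi(z')-\tfrac12\xi^\top W\xi+h(\xi),\qquad h(\xi)=-L\int e^{z'\cdot\psi}\big(e^{\mathrm iu}-1-\mathrm iu+\tfrac12u^2\big).$$

Here $\operatorname{Re}h\le0$, so $|e^{h}-1|\le|h|\le CL|\xi|^3$. Consequently,

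$$\big|\mathbb E_{\xi\sim\mathcal N(0,W^{-1})}e^{h(\xi)}-1\big|\le CL(\epsilon L)^{-3/2}<1$$

for large $L_0$. The real number $w_{z,V}(\omega)$ is a positive multiple of this expectation, so it is positive.

*Clipping has little effect.* We have shown that $\bar w=w_{z,V}$ on typical sets. Hence

$$\|\bar w\,\Pi_z-w_{z,V}\Pi_z\|\le CL^re^{-c\epsilon^4L}.$$

Since $w_{z,V}\Pi_z$ has mass one, the first case of Definition 1 applies, and normalization at most doubles this error. Combine this with (A.4) and $\mathbb P(|Z-\theta|>a)\le\mathbb P(\chi>R)$. Powers of $L$ are absorbed because $\epsilon^4L\ge L^{1/5}$. □

### A.2 The corrected Gibbs policy

Put $\epsilon_j=(1-\rho)/4$ when $\rho<1$, and $\epsilon_j=1/j$ when $\rho=1$. In both schedules $m_j$ is nondecreasing, and consecutive values of each of $N_j$, $L_j$ and $\epsilon_j$ are comparable. For large $j$,

$$(1-\kappa_j)^2\rho^2\frac{N_j}{N_{j-1}}\le1-4\epsilon_j,\qquad\epsilon_j\ge L_j^{-1/5},\qquad L_j^{1/4}\max_A\delta_A=o(\epsilon_j),\tag{A.5}$$

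where $A$ ranges over the cells of batch $j$.

For $\rho<1$, these follow from $L_j\asymp\log^2N_j$ and the polynomial decay of $\max_A\delta_A$. For $\rho=1$, the first expression is $1-6/j+O(j^{-2})$. We also have $8j^5\le L_j\le8j^6$, and (A.1) gives $\max_A\delta_A\le Cj^{-3}$.

Call a quantity *negligible* if it is $O(N_j^{-k})$ for every $k$, uniformly over $\mathcal F_s(B)$. Both $e^{-c\epsilon_j^2L_j^{3/4}}$ and $e^{-c\epsilon_j^4L_j}$ are negligible. Multiplying by a power of $L_j$, or summing over cells, preserves this property.

For a cell $A$ of batch $j$, let $g$ be $\eta f$ in rescaled coordinates, and put $J_A=L_j\int\psi\psi^\top e^g$. The next lemma shows that the policy produces accurate designs regardless of early failures.

**Lemma 2 (Design regularity).** *Except with negligible probability, in every cell $A$ of batch $j$, both $(N_j/N_{j-1})G$ and $(N_j/N_{j-2})G'$ lie between $(1-\epsilon_j)J_A$ and $(1+\epsilon_j)J_A$.*

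*Proof.* Let $\hat g_i$ be the piecewise polynomial $Z\cdot\psi$ used for batch $i$, after resets. For $i\in\{j-1,j-2\}$, the cell $A$ overlaps at most $2^d$ cells of batch $i$. Condition on all data before batch $i$. By (4), the law of that batch inside $A$ is at most $(2L_i^r)^{2^d}$ times the Poisson law with intensity $N_ie^{\hat g_i}$. Events that are negligible under this Poisson law are therefore negligible for the policy.

First, the reset ensures that the rescaled intensity lies between $cL_j^{3/4}$ and $CL_j^{5/4}$. Compare with homogeneous processes of these intensities and apply Bernstein's inequality. Except with negligible probability, $G,G'\succeq cL_j^{3/4}I$, and each of the two batches has at most $CL_j^{5/4}$ points in $A$.

Second, consider either least-squares fit on such a design. Relative to the best polynomial approximation of $g$, its coefficient bias is at most

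$$\eta\delta_A\sqrt{\frac{\text{number of points}}{\text{least eigenvalue of the Gram matrix}}}\le CL_j^{1/4}\delta_A=o(\epsilon_j).\tag{A.6}$$

Given its design, its noise is Gaussian with covariance at most $CL_j^{-3/4}I$. Hence $\|\hat g_j-\eta f\|_\infty\le\epsilon_j/10$, except with negligible probability.

Finally, apply this conclusion to batch $i\in\{j-1,j-2\}$. On that event, the Gram matrix of the dominating Poisson process in $A$ has mean between $e^{\pm\epsilon_i/10}(N_i/N_j)J_A$. Its entries deviate by more than $c\epsilon_jL_j$ with negligible probability. Since $J_A\succeq cL_jI$ and $\epsilon_i\le2\epsilon_j$ for large $j$, the claim follows. □

*Proof of Theorem 1.* Let $\mathcal G_j$ contain the locations through batch $j-1$ and the rewards through batch $j-2$. Call the Poisson process with intensity $N_je^{\eta f}$ the ideal batch $j$. Define

$$d_j=\mathbb E\,D_{\rm KL}\big(\mathrm{Law}(\text{batch }j\mid\mathcal G_j)\,\big\|\,\mathrm{Law}(\text{ideal batch }j)\big).$$

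Given $\mathcal G_j$, the noise in batch $j-1$ is still independent and Gaussian. Different cells use disjoint observations, so their new points are conditionally independent. Thus $d_j$ is a sum over cells.

*One cell.* Write $L=L_j$. Let $Q_A$ be the conditional law of the new points in $A$, and let $P_A$ be the ideal law. By (4), for every history,

$$\log\frac{dQ_A}{dP_A}\le CL^3.\tag{A.7}$$

Events of negligible probability therefore contribute negligibly to $d_j$. Any fixed number of initial batches contributes $O(1)$.

On the event of Lemma 2, $Z$ has conditional law $\mathcal N(\theta,V)$, where

$$\theta=(1-\kappa_j)\mathbb E[\hat\theta\mid\mathcal G_j]+\kappa_j\hat\theta'.$$

Both designs now have $O(L)$ points, since their sizes are $G_{11}$ and $G'_{11}$. Their Gram matrices are at least $cLI$. The left-hand side of (A.6) is therefore $O(\delta_A)$, and

$$\Delta_A:=\|\theta\cdot\psi-g\|_\infty\le C\delta_A+C\kappa_j|e'|,$$

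where $e'$ is the noise in $\hat\theta'$. Given the locations of batch $j-2$, $e'$ has law $\mathcal N(0,\rho^2G'^{-1})$. So the expectation of $L\Delta_A^2$ over the event of Lemma 2 is at most $C(L\delta_A^2+\kappa_j^2)$. Also, $\Delta_A\le\epsilon_j/2$ except with negligible probability.

When both events hold, $|\theta|\le C$, and (A.5) gives

$$J(\theta)\preceq e^{\epsilon_j/2}J_A\preceq e^{\epsilon_j/2}\,\frac{1-4\epsilon_j}{1-\epsilon_j}\,V^{-1}\preceq(1-2\epsilon_j)V^{-1}.$$

By Lemma 1, $\tau=\|Q_A-\Pi_\theta\|$ is negligible. Now decompose

$$D_{\rm KL}(Q_A\|P_A)=D_{\rm KL}(Q_A\|\Pi_\theta)+D_{\rm KL}(\Pi_\theta\|P_A)+\int\log\frac{d\Pi_\theta}{dP_A}\,d(Q_A-\Pi_\theta).$$

We bound the three terms in turn.

- The first is at most $CL^3\tau$. Indeed, (A.7) also holds with $\Pi_\theta$ in place of $P_A$, and $x\log x\le(1+\Lambda)(x-1)_+$ for $0\le x\le e^\Lambda$.
- The second equals $L\int e^g(ue^u-e^u+1)$, with $u=\theta\cdot\psi-g$. It is at most $CL\Delta_A^2$.
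- The third is at most $CL^2\sqrt\tau$ by Cauchy–Schwarz, because the integrand is bounded in absolute value by $C(L+|\omega|)$.

Summing over cells, using (A.1), and absorbing negligible terms, we obtain

$$d_j\le C\big(N_jm_j^{-2s}+\kappa_j^2m_j^d\big).\tag{A.8}$$

*From batches to queries.* Let $Q^{(j)}$ be the law of the query sequence when the first $j$ batches come from the policy and all later batches are independent and ideal. The chain rule, convexity and data processing give

$$D_{\rm KL}(Q^{(j_1)}\|Q^{(j_0)})\le\sum_{j_0<j\le j_1}d_j.$$

Batch $j$ of the policy always has between $m_j^d$ and $m_j^dL_j^2$ points. Given $n<T$, let $j_0\ge0$ be the largest index with $\sum_{j\le j_0}m_j^dL_j^2\le n$. Let $j_1$ be the smallest index with $m_{j_1}^d\ge T$.

Under $Q^{(j_1)}$, the first $T$ queries have their actual law. Under $Q^{(j_0)}$, the queries after time $n$ are independent draws from $p_f$, independent of the first $n$. Therefore

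$$D_f(n,T)\le\sum_{j_0<j\le j_1}d_j,\qquad D_f(0,\infty)\le\sum_{j\ge1}d_j.$$

If $\rho<1$, then (A.8) gives $d_j\le CN_j^{1-2s/d}\log^{4s/d}N_j$. For $T=2n$, the first sum has $O(\log n)$ terms, each with $N_j$ within a polylogarithmic factor of $n$. This bounds $D_f(n,2n)$. When $s>d/2$, the $d_j$ are summable, and summing over dyadic intervals bounds $D_f(n,\infty)$.

If $\rho=1$, then $d_j\le C(j^{6-2s\beta/d}+j^{\beta-2})$. This is summable by the choice of $\beta$. □

### A.3 Minimax lower bounds

**Lemma 3 (Reduction to exact evaluations).** *For every policy there are kernels $q_t$, not depending on $f$, such that*

$$q_{f,t}=q_t\big(\cdot\mid(X_i,f(X_i))_{i<t}\big)\quad\text{for every }f.$$

*Thus a policy with exact evaluations that samples from $q_t$ has the same query law $Q_f$.*

*Proof.* Consider the conditional law of the private seed and $Y_{<t}$, given $X_{<t}$. We show by induction that it is a measurable function of $(X_i,f(X_i))_{i<t}$. This is clear for $t=1$.

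Applying the policy's selection rule to this law gives $q_t$. Next, disintegrate with respect to $X_t$, which can be done measurably in the parameters on standard Borel spaces. Appending $Y_t\sim\mathcal N(f(X_t),\sigma^2)$ completes the induction. □

Write $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$, so that $H^2\le D_{\rm KL}$. If $\|f\|_\infty,\|f'\|_\infty\le B$ and $\int(f-f')=0$, then

$$H^2(p_f,p_{f'})\ge c\|f-f'\|_2^2.\tag{A.9}$$

Indeed, both densities are bounded below, so $|\sqrt{p_f}-\sqrt{p_{f'}}|\ge c|\log p_f-\log p_{f'}|$. The log ratio is $\eta(f-f')$ plus a constant, and these two terms are orthogonal in $L^2$.

*Proof of Theorem 2.* Fix a nonzero smooth function with zero integral and compact support in the open unit cube. Let $b_A$ be its rescaling to cell $A$ of the partition into $m^d$ cubes. For independent uniform signs $\tau_A$, put

$$f_\tau=c_0m^{-s}\sum_A\tau_Ab_A.$$

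Derivatives of order $k$ are $O(c_0m^{k-s})$. By interpolation, $f_\tau\in\mathcal F_s(B)$ for a small constant $c_0$.

For the first claim, take the least $m$ with $m^d\ge4n$, and use the policy of Lemma 3. Before any round $t\le2n$, at least half the cells are unvisited. Their signs are conditionally uniform. Flipping all of them gives a vector $\tau'$ while preserving $q_t$ and the joint law. By the triangle inequality and (A.9),

$$\mathbb E\,D_{\rm KL}(q_t\|p_{f_\tau})\ge\tfrac14\,\mathbb E\,H^2(p_{f_\tau},p_{f_{\tau'}})\ge cm^{-2s}.$$

Summing over $n<t\le2n$ proves the claim.

For the second claim, comparison with $f=0$ bounds the mutual information between $\tau$ and the history, including the seed, by $CTm^{-2s}$. Choose $m\asymp T^{1/(2s+d)}$ so that this is at most $m^d/100$. By Fano's inequality applied to each sign, any estimator gets at least a quarter of the signs wrong in expectation.

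Apply this to the $\hat\tau$ that minimizes $H(\pi_t,p_{f_{\hat\tau}})$. Since $H(p_{f_{\hat\tau}},p_{f_\tau})\le2H(\pi_t,p_{f_\tau})$, (A.9) gives $\mathbb E\,D_{\rm KL}(\pi_t\|p_{f_\tau})\ge cm^{-2s}$. Sum over $t\le T$. □

### A.4 Singularity

Write $f=\sum_i\sqrt{\lambda_i}\,\theta_ie_i$, with independent standard Gaussian coefficients and continuous orthonormal eigenfunctions.

*Proof of Theorem 3 when $\sum_i i\lambda_i=\infty$.* Use the policy of Lemma 3, and fix $t$ and $B$. Condition on $(\theta_i)_{i>2t}$, on the first $t-1$ queries and their exact values, and on $\int f$. This fixes $q_t$. The vector $(\theta_1,\dots,\theta_{2t})$ is then Gaussian with identity covariance along an affine subspace of dimension at least $t$.

Two points of this subspace give functions with equal integrals and $\|f-f'\|_2^2\ge\lambda_{2t}|\theta-\theta'|^2$. By (A.9), there is $c_B>0$ such that the subset on which

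$$\|f\|_\infty\le B\quad\text{and}\quad H^2(q_t,p_f)\le c_B\,t\lambda_{2t}$$

has squared diameter at most $t/4$. Its conditional probability is at most $\mathbb P(\chi_t^2\le t/4)$, which is summable in $t$.

Apply Borel–Cantelli for each integer $B$. Since $\sum_tt\lambda_{2t}=\infty$, we obtain $\sum_tH^2(q_t,p_f)=\infty$, $Q_f$-almost surely, for almost every $f$.

Fix such an $f$. On the first $t$ coordinates, let $\Lambda_t$ be the density, relative to $Q_f$, of the absolutely continuous part of $P_f$. The conditional Hellinger affinity at step $t$ is $1-\frac12H^2(q_t,p_f)$. Hence

$$\sqrt{\Lambda_t}\,\exp\Big(\tfrac12\sum_{i\le t}H^2(q_i,p_f)\Big)$$

is a nonnegative $Q_f$-supermartingale. It has a finite limit, so $\Lambda_t\to0$, $Q_f$-almost surely. This is singularity. □

*Proof of Theorem 3 when $\rho>1$.* Fix $\ell\ge2$. Rotating the first $\ell+1$ coefficients, we can write $f=f_0+\theta\cdot g$. Here $\theta\sim\mathcal N(0,I_\ell)$ is independent of $f_0$, and $g_1,\dots,g_\ell$ are continuous, linearly independent and have zero integral. Given $f_0$, the targets form a minimal exponential family in $\theta$.

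Let $\hat\theta_T$ be the maximum likelihood estimate in this family, computed from $f_0$ and the locations $X_1,\dots,X_T$. Set it to zero if it does not exist. With $\bar g=T^{-1}\sum_{t\le T}g(X_t)$, define

$$W_T=I+\sigma^{-2}\sum_{t\le T}(g(X_t)-\bar g)(g(X_t)-\bar g)^\top,\qquad U_T=(\hat\theta_T-\theta)^\top W_T(\hat\theta_T-\theta).$$

Under $P_f$, the central limit theorem and the delta method give

$$\sqrt T(\hat\theta_T-\theta)\Rightarrow\mathcal N\big(0,\eta^{-2}\operatorname{Cov}_{p_f}(g)^{-1}\big),\qquad U_T\Rightarrow\rho^{-2}\chi^2_\ell.$$

Conditioning on finitely many coordinates does not change this limit. By approximation in $L^1(P_f)$, it holds under every probability measure absolutely continuous with respect to $P_f$. Let $\alpha(f)$ be the mass of the part of $Q_f$ that is absolutely continuous with respect to $P_f$. Then, for $x>0$,

$$\liminf_{T\to\infty}Q_f(U_T\le x)\ge\alpha(f)\,\mathbb P(\chi_\ell^2\le\rho^2x).\tag{A.10}$$

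Now condition on $f_0$ and the noisy history. This fixes $\hat\theta_T$, and $\theta$ is Gaussian with precision

$$W'=W_T+T\sigma^{-2}\bar g\bar g^\top.$$

The vector $y=W'^{1/2}(\theta-\hat\theta_T)$ has identity covariance, and $U_T=|y|^2-(v\cdot y)^2$ for some fixed $v$ with $|v|\le1$. So $U_T$ is at least the squared norm of a projection of $y$ onto $\ell-1$ dimensions. A noncentral chi-squared variable stochastically dominates a central one. Thus

$$\mathbb E\,Q_f(U_T\le x)\le\mathbb P(\chi^2_{\ell-1}\le x).$$

Take $x=\ell/\rho$. Fatou's lemma and (A.10) give

$$\mathbb E\,\alpha(f)\le\frac{\mathbb P(\chi_{\ell-1}^2\le\ell/\rho)}{\mathbb P(\chi_\ell^2\le\rho\ell)}.$$

Since $\rho>1$, the right-hand side tends to zero as $\ell\to\infty$. Hence $\alpha(f)=0$ almost surely. □

### A.5 Matérn and RBF kernels

*Proof of Corollary 1.* The positive statements in items 1 and 2 follow from Theorem 1. Take $s=\nu+d/2$ for Matérn kernels and any $s>7d/2$ for the RBF kernel. The matching rate follows from Theorem 2, since $D_f(n,\infty)\ge D_f(n,2n)$.

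For $\rho>1$, let $(g_i)$ be an orthonormal basis of the RKHS, and put $f=\sum_i i^{-1}\theta_ig_i$ with independent standard Gaussian $\theta_i$. This is a continuous GP of infinite rank. It lies in any centered RKHS ball with positive probability. By Theorem 3, every policy has some $f$ in the ball with $Q_f\perp P_f$, and hence $D_f(0,\infty)=\infty$.

For item 3, we use two standard properties of the Matérn-$\nu$ prior (see Steinwart, 2019). Its continuous paths lie in $H^s$ for every $s<\nu$, and its eigenvalues satisfy $\lambda_i\asymp i^{-1-2\nu/d}$.

If $\rho<1$ and $\nu>d/2$, run the policy with any $s\in(d/2,\nu)$. The policy does not depend on $B$, so $D_f(0,\infty)<\infty$ almost surely. This implies $Q_f\ll P_f$. In the remaining cases, either $\rho>1$ or $\sum_i i\lambda_i=\infty$, and Theorem 3 applies. □
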